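# The Cost of Accuracy in Learning from Partial Examples

Claude

*Autonomous unpublished manuscript*

This paper measures how much more it can cost to learn *accurately* from partial examples than to learn *consistently*. The chapter *Inductive Learning from Partial Examples*, cited as [Ch], proves that under bounded concealment, a member of the target class that rarely contradicts the observed labels also rarely contradicts the hidden ones. It takes this as grounds for studying consistency alone. We will see that for improper learning the two tasks are not equivalent. Our lower bounds use adversarial masking processes, allow the learner any representation for its hypothesis, and come with matching upper bounds.

After fixing the model in Section 1, we construct in Section 2 observations that force an accurate learner to choose between two instances of a hard problem. In Section 3, we apply this to the class of monotone conjunctions and disjunctions of at most $\sqrt n$ attributes, which is easy to learn consistently. For fixed $0<\eta<1$ and concealment at most $1-\eta$, every constant accuracy error above
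$$\frac{1-\eta}{1-\eta+2e\eta}$$
is attainable in polynomial time, and no constant below it is unless NP = RP. In Section 4, we turn to the projections of any fixed monotone function. If $w\ge2$ is the smaller of its CNF and DNF widths, then the optimal exponent of $n$ in the running time is exactly $w$, assuming the randomized Strong Exponential Time Hypothesis. Finally, in Section 5, we find with no complexity assumption that the VC dimension bounds the sample size for consistent learning, while accurate learning can require an additional factor of $n$.

## 1 Two kinds of conflict.

We use the model of [Ch], writing the predicted attribute separately. A *possible world* is a pair $(x,y)$ with $x\in\{0,1\}^n$ and label $y\in\{0,1\}$. Worlds are drawn from a distribution $D$ on which $y=c(x)$ for an unknown *target* $c$. A *masking process* $M$ is a random function, independent of the world, that replaces some entries of its argument by $*$. The learner receives independent copies of the *observation* $(\rho,\ell)=M(x,y)$.

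Every joint distribution of a world and an observation consistent with it arises in this way. Indeed, let $M$ choose the image of each world independently from the conditional distribution, leaving worlds of probability zero unmasked. We may therefore specify $D$ and $M$ by giving the observations and a *ground truth* for each.

The *completions* of $\rho$ are the points obtained by filling in its stars. We write $\rho^\uparrow$ and $\rho^\downarrow$ for the completions by all 1s and all 0s. For a Boolean function $h$, we write $h(\rho)=b$ if $h$ equals $b$ on every completion; if there is no such $b$, then $h$ *abstains*. When $h$ is monotone, $h(\rho)=0$ iff $h(\rho^\uparrow)=0$, and $h(\rho)=1$ iff $h(\rho^\downarrow)=1$.

**Definition 1 (Conflict rates)** For $b\in\{0,1\}$, put
$$\mathrm{con}_b(h)=\Pr[\ell=b,\ h(\rho)=1-b],\qquad \mathrm{hid}_b(h)=\Pr[\ell=*,\ y=b,\ h(\rho)=1-b],$$
and $\mathrm{acc}_b=\mathrm{con}_b+\mathrm{hid}_b$. Then $\mathrm{con}=\mathrm{con}_0+\mathrm{con}_1$ is the probability of a *consistency conflict*, and $\mathrm{acc}=\mathrm{acc}_0+\mathrm{acc}_1$ is the probability of an *accuracy conflict*.

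**Definition 2 (Concealment)** $M$ is *at most $(1-\eta)$-concealing* with respect to a class $G$ if, for every world $(x,y)$ and every $g\in G$,
$$\Pr_{(\rho,\ell)\in M(x,y)}[\ell\ne *\mid g(\rho)=1-y]\ge\eta$$
whenever the conditioning event has positive probability.

*Consistent learning* of a class $C$ asks for $\mathrm{con}(h)\le\epsilon$ with probability $1-\delta$, for every target in $C$ and all $D$ and $M$. *Bounded-concealment learning* asks for $\mathrm{acc}(h)\le\epsilon$, provided that $M$ is at most $(1-\eta)$-concealing with respect to $C$ [Ch, Definitions 7.4 and 7.8]. The learner may be told $\eta$. Its running time includes $n$ steps per observation and the time to evaluate $h$ on one complete point. It is *efficient* if this time is polynomial in $n$, $1/\epsilon$, $1/\delta$ and, for the second task, $1/\eta$.

In [Ch], the bound in Definition 2 is required to be attained. This does not affect our lower bounds. We can take a world $(x,1-c(x))$, which has probability zero, and let $M$ show all of $x$ and show the label with probability exactly $\eta$.

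We will need the first half of [Ch, Theorem 7.9] for each label separately.

**Lemma 3** *If $M$ is at most $(1-\eta)$-concealing with respect to $G$, then for all $g\in G$ and $b\in\{0,1\}$,*
$$\mathrm{hid}_b(g)\le\tfrac{1-\eta}{\eta}\,\mathrm{con}_b(g)\qquad\text{and}\qquad \mathrm{acc}_b(g)\le\mathrm{con}_b(g)/\eta .$$

**Proof** Multiply the inequality of Definition 2 by the probability of the conditioning event, and sum over the worlds with label $b$, weighted by $D$. This gives $\mathrm{con}_b(g)\ge\eta\,\mathrm{acc}_b(g)$, which is equivalent to each claim. □

## 2 Forcing a learner to choose.

Lemma 3 says nothing about a hypothesis outside the class. Such a hypothesis may fit every labeled observation and still be wrong on a point whose label those observations determine. We now arrange for that label to be the answer to a hard question.

**Definition 4 (Certificates and set systems)** A set $R$ of attributes is a *certificate* for $g$ at $z$ if $g$ is constant on the points that agree with $z$ on $R$. A class is *$(K_0,K_1)$-certified* if each member $g$ has, at each point $z$, a certificate of size at most $K_{g(z)}$.

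A nonempty list $\mathcal A$ of subsets of a set $U$ is *$k$-hittable* if some set of at most $k$ elements meets every member. It is *$(K,q)$-evasive* if every set of at most $K$ elements is disjoint from at least a $q$ fraction of the members.

Let $\mathcal A_0$ and $\mathcal A_1$ be such lists on disjoint sets of attributes $U_0$ and $U_1$. Let $z$ be the point that is 1 on $U_1$ and 0 elsewhere. For a set $T$, write $z^{*T}$ for $z$ with $T$ hidden, and $z^{\oplus T}$ for $z$ with $T$ flipped. For $0<u<1$, we define the distribution $Q_u(\mathcal A_0,\mathcal A_1)$ as follows.

| probability | observation |
|---|---|
| $u$ | $(z,*)$ |
| $(1-u)/2$ | $(z^{*T},1)$, with $T$ uniform in $\mathcal A_0$ |
| $(1-u)/2$ | $(z^{*T},0)$, with $T$ uniform in $\mathcal A_1$ |

We can sample from $Q_u$ without knowing anything about the hitting sets of either list. Put
$$\beta(\eta,q)=\frac{q(1-\eta)}{q(1-\eta)+2\eta}.$$

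**Lemma 5 (Selection)** *Let $G$ be $(K_0,K_1)$-certified, and let $0<u\le\beta(\eta,q)$. Suppose that for some $b\in\{0,1\}$, a set $S\subseteq U_b$ meets every member of $\mathcal A_b$, while $\mathcal A_{1-b}$ is $(K_{1-b},q)$-evasive. Put*
$$c=\bigvee_{i\in S}x_i\ \text{ if } b=0,\qquad c=\bigwedge_{i\in S}x_i\ \text{ if } b=1.$$
*Then $Q_u(\mathcal A_0,\mathcal A_1)=M(D)$ for some $D$ with target $c$ and some $M$ that is at most $(1-\eta)$-concealing with respect to $G$. Every $h$ with $\mathrm{acc}(h)<u$ satisfies $h(z)=b$.*

**Proof** Every attribute in $S$ has value $b$ in $z$, so $c(z)=b$. We take $(z,b)$ as the ground truth for the unlabeled observation, and also for the observations from $\mathcal A_{1-b}$, which have label $b$. For $T\in\mathcal A_b$, we take $(z^{\oplus T},1-b)$. This label agrees with $c$ because $T$ meets $S$.

The label is hidden only in the world $(z,b)$, so only that world needs to be checked in Definition 2. If $g(z)=b$, then $g$ has no accuracy conflict there. Otherwise, $g$ has a certificate $R$ at $z$ of size at most $K_{1-b}$. At least a $q$ fraction of the sets $T\in\mathcal A_{1-b}$ avoid $R$, and each of these gives $g(z^{*T})=1-b$. The conditional probability is therefore at least
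$$\frac{q(1-u)/2}{q(1-u)/2+u},\tag{1}$$
which is at least $\eta$ precisely when $u\le\beta(\eta,q)$.

Finally, no hypothesis can abstain on the complete point $z$. Hence $h(z)\ne b$ implies $\mathrm{acc}(h)\ge u$. □

**Example 1:** Let $z=000111$ and $\mathcal A_0=\{\{1,2\},\{1,3\}\}$, and let $\mathcal A_1$ consist of the three pairs in $\{4,5,6\}$. Then $\{1\}$ meets both members of $\mathcal A_0$, and $\mathcal A_1$ is $(1,1/3)$-evasive. Every function of a single attribute that has no consistency conflict takes the value 0 at $z$, as does the target $x_1$. The longer hypothesis $x_4\wedge x_5$ also has no consistency conflict, since it abstains on the observations labeled 0. Yet it is wrong on every unlabeled observation.

An accurate learner thus tells us which of two instances is solvable, when exactly one is. A classical argument of Selman shows that this is enough. Call a randomized algorithm a *selector* if, given CNF formulas $\varphi_0$ and $\varphi_1$, it outputs a bit that equals $b$ with probability at least $3/5$ whenever $\varphi_b$ is satisfiable and $\varphi_{1-b}$ is not.

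**Lemma 6** *Satisfiability of a CNF formula on $N$ variables can be decided with one-sided error using $O(N\log N)$ calls to a selector and polynomial additional time. The calls are on formulas obtained by adding unit clauses.*

**Proof** For each variable $v$ in turn, put $\varphi_b=\varphi\wedge[v=b]$. Take the majority answer $b$ of $O(\log N)$ calls, and replace $\varphi$ by $\varphi_b$. If both formulas are satisfiable, either answer preserves satisfiability. If exactly one is, we choose it with probability at least $1-1/(2N)$. We accept if the final assignment satisfies the original formula. □

We obtain our selectors by running a learner with $\delta=1/3$ on $Q_u$ and returning $h(z)$. If the learner exceeds its time bound or fails to produce a value, we return 0. The gap between $2/3$ and $3/5$ absorbs the error of simulating rational probabilities with coin flips.

## 3 A sharp threshold for short conjunctions and disjunctions.

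Let $\mathcal S_k$ consist of the monotone conjunctions and the monotone disjunctions of at most $k$ attributes, including the two constants. This class is $(k,k)$-certified. We take the target from $\mathcal S_k$, and allow concealment to be bounded for rules that are $\lambda$ times longer. The case $\lambda=1$ is bounded-concealment learning of $\mathcal S_k$, and larger values show what a stronger assumption buys.

**Theorem 7 (The Threshold for Accuracy)** *Fix $0<\eta<1$ and a rational $\lambda\ge1$. Put $K=\lceil\lambda k\rceil$ and*
$$\epsilon^*=\frac{1-\eta}{1-\eta+2\eta e^{\lambda}}.$$
*Consider targets in $\mathcal S_k$ and masking processes that are at most $(1-\eta)$-concealing with respect to $\mathcal S_K$.*

1. *For all $1\le k\le n$ and $\gamma>0$, Algorithm 1 achieves $\mathrm{acc}(h)\le\epsilon^*+\gamma$ with probability $1-\delta$, in time polynomial in $n$, $1/\gamma$ and $\log(1/\delta)$.*
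2. *Let $k=\lfloor\sqrt n\rfloor$, and let $\epsilon<\epsilon^*$ be a constant. Unless NP = RP, no polynomial-time learner achieves $\mathrm{acc}(h)\le\epsilon$ with probability $2/3$, whatever its hypothesis class. This remains true if $\mathcal S_K$ is replaced by any $(K,K)$-certified class.*

For instance, at $\eta=1/2$ and $\lambda=1$ the threshold is $1/(1+2e)\approx0.155$. In the algorithm, a hat denotes a frequency in the sample, and $a_b=\Pr[\ell=b]$.

> **Input:** $m$ observations, and the integers $k$ and $K$.
>
> 1. Let $I$ be the set of attributes that are never seen to be 0 in an observation labeled 1. Put $A=\bigwedge_{i\in I}x_i$.
> 2. Say that $i$ *hits* an observation labeled 0 if $\rho_i\ne1$. Choose $\min(K,|I|)$ attributes of $I$ one at a time, each hitting as many as possible of the observations not yet hit. Let $A'$ be their conjunction.
> 3. Say that $A$ *passes* if $\widehat{\mathrm{con}}_0(A)=0$ and $\widehat{\mathrm{con}}_0(A')\le(1-1/k)^K\,\hat a_0$.
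> 4. Construct and test a disjunction $O$ in the same way, exchanging 0 with 1 and $\wedge$ with $\vee$.
> 5. If exactly one of $A$ and $O$ passes, return it. Otherwise, return $A$ if $\hat a_0\le\hat a_1$, and $O$ if not.

**Algorithm 1:** Elimination with a greedy test

**Proof of part 1** Put $\tau=\eta\gamma/(n+3)$ and take $m=O((n+\log(1/\delta))/\tau^2)$. By Hoeffding's inequality and a union bound, with probability $1-\delta$,
$$|\widehat{\mathrm{con}}_b(g)-\mathrm{con}_b(g)|\le\tau\qquad\text{for all } g\in\mathcal S_n \text{ and both } b.$$
We assume that this holds. Taking $g$ constant gives $|\hat a_b-a_b|\le\tau$.

If $A(\rho)=0$, then $\rho_i=0$ for some $i\in I$. Each such attribute has $\widehat{\mathrm{con}}_1(x_i)=0$, so Lemma 3 gives
$$\mathrm{acc}_1(A)\le\sum_{i\in I}\mathrm{acc}_1(x_i)\le n\tau/\eta.\tag{2}$$

Suppose that the target is the conjunction of a set $S$. Then $S\subseteq I$, so $A\le c$ and $\mathrm{acc}_0(A)=0$. Moreover, every observation labeled 0 is hit by a member of $S$. Each greedy step therefore hits at least a $1/k$ fraction of those that remain, and none remain if $I$ is exhausted. So $A$ passes. Symmetrically, $O$ passes if the target is a disjunction.

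By symmetry, we may assume that $A$ is returned. If the target is a conjunction, (2) completes the proof. Otherwise $O$ passed, so $A$ passed too and $\hat a_0\le\hat a_1$. In particular, $\mathrm{con}_0(A)\le\tau$.

We bound $\mathrm{hid}_0(A)$ in two ways. Put $\theta=e^{-\lambda}(1-\eta)/\eta$, so that $\epsilon^*=\theta/(2+\theta)$. Since $A\le A'$, $A'\in\mathcal S_K$, and $(1-1/k)^K\le e^{-\lambda}$, Lemma 3 gives
$$\mathrm{hid}_0(A)\le\mathrm{hid}_0(A')\le\tfrac{1-\eta}{\eta}\big(e^{-\lambda}\hat a_0+\tau\big)\le\theta\hat a_0+\tau/\eta .$$
We also have
$$\mathrm{hid}_0(A)\le\Pr[\ell=*]=1-a_0-a_1\le1-2\hat a_0+2\tau .$$
Averaging these bounds with weights $2/(2+\theta)$ and $\theta/(2+\theta)$ cancels $\hat a_0$ and yields $\mathrm{hid}_0(A)\le\epsilon^*+2\tau/\eta$. Together with (2), this gives $\mathrm{acc}(A)\le\epsilon^*+(n+3)\tau/\eta=\epsilon^*+\gamma$. □

For the lower bound, we use an extension of Feige's theorem on maximum coverage, stated here with the roles of sets and elements exchanged.

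**Theorem 8 (Feige 1998; Ezra, Feldman and Schlesinger 2024, Proposition 3.2)** *For all constants $B>1$ and $0<\xi<1/e$, there is a polynomial-time map from CNF formulas to triples $(U,\mathcal A,k)$ with the following properties. If the formula is satisfiable, then $\mathcal A$ is $k$-hittable. If not, then for every $t\le B$, every set of $tk$ elements is disjoint from at least an $e^{-t}-\xi$ fraction of $\mathcal A$.*

**Proof of Theorem 7, part 2** Since $\epsilon^*=\beta(\eta,e^{-\lambda})$, we can choose a small $\xi>0$ and a rational $u$ such that
$$\epsilon<u\le\beta(\eta,q),\qquad q=e^{-\lambda}-\xi>0 .$$
We apply Theorem 8 with $B>\ln(1/\xi)$. Its conclusion then holds for all $t$, since $e^{-t}-\xi<0$ for $t>B$.

Consider $p$ disjoint copies of a list produced by that theorem. In the satisfiable case, their union is $pk$-hittable. In the unsatisfiable case, take a set of at most $\lambda pk$ elements, with $t_jk$ of them in the $j$th copy. By convexity, the fraction of members it misses is at least
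$$\frac1p\sum_{j=1}^p\big(e^{-t_j}-\xi\big)\ge e^{-\lambda}-\xi=q .$$
So the union is $(\lambda pk,q)$-evasive.

We now build a selector. Given $\varphi_0$ and $\varphi_1$, compute their triples $(U_b,\mathcal A_b,k_b)$. Let $r$ be $|U_0|+|U_1|$ times the denominator of $\lambda$, and put $k=rk_0k_1$ and $n=k^2$. Then $K=\lambda k$. Replace each $\mathcal A_b$ by $k/k_b$ disjoint copies. These use at most $k(|U_0|+|U_1|)\le n$ elements altogether, so we can place them on disjoint sets of attributes.

If $\varphi_b$ alone is satisfiable, then the new $\mathcal A_b$ is $k$-hittable and the new $\mathcal A_{1-b}$ is $(K,q)$-evasive. By Lemma 5, $Q_u(\mathcal A_0,\mathcal A_1)$ is a valid input to the learner, and with probability $2/3$ the hypothesis satisfies $h(z)=b$. We have a polynomial-time selector, and Lemma 6 gives NP = RP. □

**Corollary 9 (Consistency Does Not Suffice)** *Let $k=\lfloor\sqrt n\rfloor$.*

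1. *$\mathcal S_k$ is efficiently consistently learnable.*
2. *The conjunctions in $\mathcal S_k$, the disjunctions in $\mathcal S_k$, and the larger class $\mathcal S_n$ each have an efficient bounded-concealment learner.*
3. *Unless NP = RP, $\mathcal S_k$ has no efficient bounded-concealment learner, even when $\eta=1/2$ and every observation has at most two stars.*

**Proof** One of $A$ and $O$ has no consistency conflict on the sample. Both belong to $\mathcal S_n$, which has at most $2^{n+1}$ members, so a union bound proves the first claim. This learner is proper for $\mathcal S_n$. Running it with error $\eta\epsilon$ and applying Lemma 3 proves the second claim for that class. For conjunctions, return $A$ and use (2), which needs concealment only for single attributes. Disjunctions are symmetric.

For the third claim, repeat the preceding proof with $\lambda=1$, replacing Theorem 8 by the usual reduction to Vertex Cover. The lists now consist of edges, so at most two entries are hidden. In the unsatisfiable case, the union of the copies has no vertex cover of size $k$. It is therefore $(k,q)$-evasive for $q=1/\max_b|\mathcal A_b|$. We take $u=q/3\le\beta(1/2,q)$ and $\epsilon=q/4$, so that $1/\epsilon$ is polynomially bounded. □

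Thus, unless NP = RP, efficient bounded-concealment learnability is preserved neither by unions nor by passing to subclasses. Theorems 7.9 and 7.11 of [Ch] give accurate learners for monotone classes that are *properly* learnable from full examples, and that qualification cannot be dropped.

Theorem 7(2) also applies to every class that contains $\mathcal S_k$ and whose members depend on at most $k$ attributes. Examples are decision lists of length at most $k$, and monotone halfspaces with at most $k$ nonzero weights.

The result of [Ch] on revealing masks has the same limitation. For the class $\mathcal S_k$, a process is *$\eta$-revealing* [Ch, Definition 7.17] exactly when $\mathrm{con}(g)\ge\eta\Pr[g(x)\ne y]$ for every $g\in\mathcal S_k$. Theorem 7.18 of [Ch] assumes an algorithm that finds a consistent member of a monotone base class. Unless NP = RP, an improper PAC-learner for that class would not be enough.

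**Corollary 10** *Fix $0<\eta<1$ and $\epsilon<(1-\eta)/(1-\eta+2e\eta)$. Unless NP = RP, no polynomial-time learner achieves $\Pr[h(x)\ne y]\le\epsilon$ with probability $2/3$ for all targets in $\mathcal S_{\lfloor\sqrt n\rfloor}$ and all processes that are $\eta$-revealing for that class.*

**Proof** We use the observations from the proof of Theorem 7(2), with $\lambda=1$ and a different ground truth: every labeled observation $z^{*T}$ now comes from $z^{\oplus T}$. The labels still agree with $c$, since the members of $\mathcal A_{1-b}$ are disjoint from $S$.

The true point is now $\rho^\uparrow$ when $\ell=1$ and $\rho^\downarrow$ when $\ell=0$. Hence every error of a monotone $g$ on a labeled observation is a consistency conflict. If $g(z)=b$, then $\Pr[g(x)\ne y]=\mathrm{con}(g)$. Otherwise, $\Pr[g(x)\ne y]=\mathrm{con}(g)+u$, and $\mathrm{con}(g)\ge q(1-u)/2$ as in Lemma 5. By (1), the process is $\eta$-revealing. A hypothesis with error less than $u$ again satisfies $h(z)=b$, so we obtain a selector. □

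## 4 The exponent of a monotone function.

When the target depends on a constant number of attributes, exhaustive search takes polynomial time, and the question is the degree of the polynomial.

**Definition 11 (Projections and widths)** Let $f$ be a nonconstant monotone function. The class $P_n(f)$ of its *projections* consists of the functions obtained by substituting one of $0,1,x_1,\dots,x_n$ for each input of $f$. Let $w_0$ be the largest size of a clause in the irredundant monotone CNF of $f$, and $w_1$ the largest size of a term in its irredundant monotone DNF. Put $w(f)=\min(w_0,w_1)$.

A falsified clause or a satisfied term supplies a certificate, so $P_n(f)$ is $(w_0,w_1)$-certified. Setting all inputs outside a largest clause to 1 turns $f$ into that clause, since no other clause is contained in it. Hence $P_n(f)$ contains every monotone disjunction of at most $w_0$ attributes. Dually, it contains every monotone conjunction of at most $w_1$ attributes.

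The *randomized Strong Exponential Time Hypothesis* (SETH) asserts that for every $\sigma>0$ there is a $p$ such that satisfiability of $p$-CNF formulas on $N$ variables has no bounded-error algorithm running in time $2^{(1-\sigma)N}\mathrm{poly}(N)$.

**Theorem 12 (The Exponent of Accurate Learning)** *Fix a nonconstant monotone $f$, and let $w=w(f)$.*

1. *$P_n(f)$ has a bounded-concealment learner with running time $n^w\cdot\mathrm{poly}(\log n,1/\epsilon,1/\eta,\log(1/\delta))$.*
2. *If $w\ge2$ and randomized SETH holds, then for no $\gamma>0$ does it have one with running time $n^{w-\gamma}\cdot\mathrm{poly}(1/\epsilon)$. This holds for every hypothesis class, even when $\eta=1/2$ and $\delta=1/3$.*

**Proof** For the first part, we may assume that $w=w_0$, by complementing all attributes and the label if necessary. Let $L$ be the number of clauses of $f$. The target is then a conjunction of at most $L$ monotone clauses, each with at most $w$ attributes. We allow the empty clause. Put $t=\lceil4L/\epsilon\rceil$ and $\tau=\eta\epsilon/(2t)$.

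Draw $m$ observations, and list the at most $(n+1)^w$ monotone clauses of size at most $w$. Discard each clause that is 0 on $\rho^\uparrow$ for some observation labeled 1. No clause of the target is discarded.

Start with $h=\top$. Call an observation *open* if $h(\rho^\downarrow)=1$, whether or not it has a label. While some surviving clause is 0 on $\rho^\downarrow$ for more than $m/t$ open observations, conjoin it to $h$. Each round closes more than $m/t$ observations, so there are fewer than $t$ rounds. We return $h$. For fixed $f$, this takes $O(n^wmt)$ operations.

Consider the events
$$[\ell=1,\ \kappa(\rho^\uparrow)=0]\qquad\text{and}\qquad[g(\rho^\downarrow)=1,\ \kappa(\rho^\downarrow)=0],$$
where $\kappa$ is a listed clause and $g$ is a conjunction of at most $t$ listed clauses. There are $(n+1)^{O(wt)}$ such events. For $m=O((wt\log(n+1)+\log(1/\delta))/\tau^2)$, with probability $1-\delta$ each has frequency within $\tau$ of its probability. We assume this.

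Each clause $\kappa$ of $h$ then has $\mathrm{con}_1(\kappa)\le\tau$, and it belongs to $P_n(f)$. If $h(\rho)=0$, then some clause of $h$ is 0 on $\rho^\uparrow$. Lemma 3 therefore gives $\mathrm{acc}_1(h)\le t\tau/\eta=\epsilon/2$.

If $y=0$ and $h(\rho)=1$, then $h(\rho^\downarrow)=1$, while some clause of the target is 0 on $x$ and hence on $\rho^\downarrow$. By the stopping rule, this has probability at most $1/t+\tau\le2/t$ for each target clause. So $\mathrm{acc}_0(h)\le2L/t\le\epsilon/2$, proving the first part.

For the second part, we may assume that $\gamma\le1$. Let $\varphi_0$ and $\varphi_1$ be $p$-CNF formulas on $N$ variables, without repeated clauses. Split the variables of $\varphi_b$ into $w_b$ blocks of size at most $\lceil N/w_b\rceil$. Let $U_b$ have one element for each pair consisting of a block and an assignment to that block. The list $\mathcal A_b$ contains

- for each block, the set of all its assignments;
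- for each clause, the set of block assignments that make one of its literals true.

A hitting set of size at most $w_b$ must choose exactly one assignment per block. So $\mathcal A_b$ is $w_b$-hittable iff $\varphi_b$ is satisfiable. Otherwise it is $(w_b,q)$-evasive, where $1/q=\max_b|\mathcal A_b|=O(N^p)$.

Take $n=|U_0|+|U_1|=O(2^{N/w})$, $u=q/3$ and $\epsilon=q/4$. If exactly one formula is satisfiable, Lemma 5 applies with $G=P_n(f)$ and $\eta=1/2$, and its target lies in $P_n(f)$. The supposed learner thus gives a selector with running time
$$(n+n^{w-\gamma})\,\mathrm{poly}(N)=2^{(1-\gamma/w)N}\,\mathrm{poly}(N).$$
Since $\gamma/w$ does not depend on $p$, Lemma 6 contradicts randomized SETH. □

**Example 2:** The majority of $2w-1$ inputs has $w(f)=w$. Its projections are threshold functions with bounded nonnegative integer weights, on which Winnow makes $O(\log n)$ mistakes (Littlestone 1988). Running Winnow on the completions of [Ch, Algorithm 12] learns them consistently in time nearly linear in $n$. Under randomized SETH, then, the exponent for accuracy can be arbitrarily large while the exponent for consistency is 1.

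## 5 The number of observations.

The two tasks also differ when computation is free. A consistent learner can afford to abstain on heavily masked observations, but an accurate learner may have to extract its answer from them. In this section we fix $\delta=1/3$ and count only observations.

**Theorem 13 (Sample Complexity)**

1. *For $\epsilon\le1/2$, every class of VC dimension at most $d$, where $d\ge1$, is consistently learnable from $O(d\log(1/\epsilon)/\epsilon)$ observations. It is learnable under bounded concealment from $O(dn/(\eta\epsilon))$ observations.*
2. *For all integers $d\ge1$ and $r\ge10$, there is a class of VC dimension at most $3d$ on $n=3r+\lceil\log_2(d+1)\rceil$ attributes with the following property. For all $\eta\le1/2$ and $\epsilon\le1/40$, every bounded-concealment learner needs more than $dr/(1280\,\eta\epsilon)$ observations. When $r\ge\log_2(d+1)$, this is $\Omega(dn/(\eta\epsilon))$.*

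**Proof of part 1** Choose any $g\in C$ with no consistency conflict on the sample; the target is one such function. By Sauer's lemma, $|C|\le(2^n+1)^d$. A union bound shows that $O(dn/(\eta\epsilon))$ observations ensure $\mathrm{con}(g)\le\eta\epsilon$ with probability $2/3$. Lemma 3 then gives the claim about bounded concealment.

For consistent learning, put $p=\epsilon/12$, and call an observation *light* if it has at most $1/p^2$ completions. Let $E_g$ be the set of light observations on which $g$ has a consistency conflict. On any $2m$ observations, membership in $E_g$ is determined by the values of $g$ at no more than $2m/p^2$ points. By Sauer's lemma, for $m\ge d$ there are at most $\Pi=(2em/(dp^2))^d$ membership patterns.

The double-sampling bound (Blumer et al. 1989) says that for $m\ge16/\epsilon$, a sample of size $m$ misses some $E_g$ of probability greater than $\epsilon/2$ with probability at most $2\Pi\,2^{-\epsilon m/4}$. This is at most $1/6$ for a suitable $m=O(d\log(1/\epsilon)/\epsilon)$.

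We obtain $h$ by flipping each value of $g$ independently with probability $p$. A light labeled observation outside $E_g$ has a completion on which $g$ equals the label. So $h$ conflicts with it with probability at most $p$. For a labeled observation that is not light, $h$ equals the label on each completion with probability at least $p$, independently. A conflict then has probability at most $(1-p)^{1/p^2}\le e^{-1/p}\le p$.

By Markov's inequality, the conflicts outside $E_g$ have total weight greater than $\epsilon/2$ with probability at most $1/6$. Hence $\mathrm{con}(h)\le\epsilon$ with probability at least $2/3$. □

**Proof of part 2** Write a point as $(j,x',x'')$, where $j$ is an integer of $\lceil\log_2(d+1)\rceil$ bits, $x'\in\{0,1\}^{2r}$, and $x''\in\{0,1\}^r$. We call $j$ its *block*. For $s\in\{0,1\}^r$, let $\mathrm{enc}(s)$ be $s$ followed by its complement.

A member of the class is specified by a bit $b_j$ and a nonzero vector $v_j\in\{0,1\}^r$ for each $j=1,\dots,d$. It is 0 on all other blocks. On block $j$, it equals $b_j$ except on the set
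$$X_{j,v_j}=\{(j,\mathrm{enc}(s),v_j): s\cdot v_j=0\},$$
where inner products are taken modulo 2. The sets $X_{j,v}$ are pairwise disjoint, so four points of one block receive at most $2\cdot5<16$ labelings. The VC dimension is therefore at most $3d$.

Put $z_j=(j,0,0)$, which has label $b_j$. Obtain $\rho_{j,s}$ from $z_j$ by hiding all of $x''$, and also the positions of $x'$ where $\mathrm{enc}(s)$ is 1. All encodings have weight $r$, so $\mathrm{enc}(s)$ is the only one that occurs in a completion. Hence the function is identically $b_j$ on the completions of $\rho_{j,s}$ when $s\cdot v_j=1$.

Put $u=8\epsilon$ and $a=4\eta u$, so that $u+2a\le5u\le1$. With $j$ uniform in $\{1,\dots,d\}$, we generate observations as follows.

| probability | observation | true point |
|---|---|---|
| $u$ | $(z_j,*)$ | $z_j$ |
| $a$ | $(\rho_{j,s},b_j)$, with $s$ uniform | $z_j$ |
| $a$ | $(\rho_{j,s},1-b_j)$, with $s$ uniform subject to $s\cdot v_j=0$ | $(j,\mathrm{enc}(s),v_j)$ |
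| $1-u-2a$ | $((0,0,0),0)$ | $(0,0,0)$ |

Labels are hidden only at the points $z_j$. A member of the class that is wrong at $z_j$ has parameters $1-b_j$ and some $v\ne0$ on that block. It has a conflict in the second row whenever $s\cdot v=1$, which holds for half of all $s$. The conditional probability in Definition 2 is thus
$$\frac{a/2}{a/2+u}=\frac{2\eta}{2\eta+1}\ge\eta .$$

Now choose all the $b_j$ and $v_j$ uniformly and independently, and draw $m\le dr/(1280\eta\epsilon)=dr/(40a)$ observations. Condition on their blocks and observed labels, whose distribution does not depend on the target. Let $t_j$ count the labeled observations in block $j$. Its expectation is $2am/d\le r/20$, so $t_j\le r/2$ with probability at least $9/10$.

Suppose that $t_j\le r/2$, and fix $b_j$. The strings $s$ labeled $b_j$ are uniform and independent of $v_j$. Let $t\le t_j$ strings have the other label. Any $t$-tuple is orthogonal to at least $2^{r-t}-1$ nonzero vectors. Averaged over $v_j$, each tuple therefore has probability at least
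$$\frac{2^{r-t}-1}{2^r}\cdot2^{-(r-1)t}=(1-2^{t-r})\,2^{-rt}.$$
For either value of $b_j$, the strings of block $j$ are thus within total variation distance $2^{-r/2}\le1/32$ of uniform. The two distributions are within $1/16$ of each other, and the other blocks are independent of block $j$. Consequently $h(z_j)\ne b_j$ with conditional probability at least $15/32$.

Let $F$ be the fraction of the points $z_j$ on which $h$ is wrong. We have $\mathbb E[F]\ge\frac9{10}\cdot\frac{15}{32}=\frac{27}{64}$. Since $F\le1$,
$$\Pr[F>1/8]\ge\frac{27/64-1/8}{7/8}=\frac{19}{56}>\frac13 .$$
Finally, $\mathrm{acc}(h)\ge uF=8\epsilon F$. So for some target, the learner fails with probability greater than $1/3$. □

## Notes

The model and the argument of Lemma 3 are due to Michael (2010); see also the open problems in Michael (2011). The closest earlier results are his intractability theorems for parities and monotone-term decision lists [Ch, Section 7.4], which concern proper learners. We have not addressed the questions about parities and read-once $k$-CNF posed in [Ch]. To our knowledge, Lemma 5, Theorems 7 and 12, the separations in Corollaries 9 and 10, and the lower bound in Theorem 13 are new.

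Ge and Juba (2026) extend bounded concealment to first-order formulas, and show that certifying a formula can require $\Omega(\log(1/\delta)/(\eta\epsilon))$ observations. Kou, Wang and Meka (2026) prove sample lower bounds for margin halfspaces under independent erasures, also against improper learners. In their setting, complete unlabeled examples remove the difficulty. In Theorem 7, every unlabeled observation of the hard instances is already complete, and polynomially many observations contain enough information to learn.

With full examples, the known hardness results for unrestricted hypotheses rest on cryptographic or average-case assumptions; a recent one is the bound for juntas by Vardi (2026). Applebaum, Barak and Xiao (2008) give obstacles to using NP-hardness there. Our setting differs in that the learner is judged on a label that the reduction never has to produce.

Several ingredients are borrowed. Lemma 6 is the argument of Selman (1979) on P-selective sets. Elimination is due to Valiant (1984), and the connection between short conjunctions and greedy set cover to Haussler (1988). Pitt and Valiant (1988) showed that an easily predicted class can be hard to learn properly. The set system in Theorem 12 is from Pătraşcu and Williams (2010), and SETH originates with Impagliazzo and Paturi (2001). Counting conflict patterns through completions, as in Theorem 13, follows the treatment of multiple-instance learning by Sabato and Tishby (2012).

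## Exercises

**1** *Shorter rules.* By taking more copies in the proof of Theorem 7(2), replace $\lfloor\sqrt n\rfloor$ by $\lfloor n^\alpha\rfloor$ for any fixed rational $0<\alpha<1$.

**2** *Computing exponents.* Find $w(f)$ when $f$ tests whether at least $r$ of its $k$ inputs are 1, and when $f$ is a disjunction of $s$ conjunctions on disjoint sets of $t$ inputs. Compare Theorem 12 with exhaustive search.

## References

[Ch] *Inductive Learning from Partial Examples.* Chapter 7 of a book manuscript.

B. Applebaum, B. Barak and D. Xiao (2008). On basing lower-bounds for learning on worst-case assumptions. *FOCS*.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36(4).

T. Ezra, M. Feldman and M. Schlesinger (2024). On the (in)approximability of combinatorial contracts. *ITCS*. Numbering follows arXiv:2311.18425.

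U. Feige (1998). A threshold of ln n for approximating set cover. *J. ACM* 45(4).

L. Ge and B. Juba (2026). Query-driven learning for lifted reasoning. arXiv:2610.34747.

D. Haussler (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence* 36(2).

R. Impagliazzo and R. Paturi (2001). On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62(2).

Y. Kou, Y. Wang and R. Meka (2026). Learning with erasures. arXiv:2612.39885.

N. Littlestone (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2(4).

L. Michael (2010). Partial observability and learnability. *Artificial Intelligence* 174(11).

L. Michael (2011). Missing information impediments to learnability. *COLT*, PMLR 19.

M. Pătraşcu and R. Williams (2010). On the possibility of faster SAT algorithms. *SODA*.

L. Pitt and L. Valiant (1988). Computational limitations on learning from examples. *J. ACM* 35(4).

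S. Sabato and N. Tishby (2012). Multi-instance learning with any hypothesis class. *JMLR* 13.

A. Selman (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory* 13.

L. Valiant (1984). A theory of the learnable. *Commun. ACM* 27(11).

G. Vardi (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
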